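\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{clm}{Claim}
\newtheorem{rem}{Remark}

\newcommand{\cX}{\mathcal{X}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\adv}{\mathsf{adv}}
\newcommand{\ex}{\mathsf{e}}
\newcommand{\BKL}{B_{\mathrm{KL}}}
\newcommand{\dTV}{d_{\mathrm{TV}}}
\newcommand{\wt}{\mathrm{wt}}

\title{A Short Proof of the Exponent Trade-offs in\\
Robust Hypothesis Testing with Abstention}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A detector must choose between two distributions using samples that may
have been tampered with, and it can abstain without penalty only when an
adversary is present. Managoli, Sahasranand, and Prabhakaran determined the
achievable error exponents of this problem under three contamination models.
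We give a short proof of all three characterizations. Each achievability
result follows from a deterministic inequality between empirical divergences.
Each converse follows by running a sample-by-sample attack on an auxiliary
source and changing measure. No symmetrization of the detector,
approximation by types, or continuity of the exponents is needed.
\end{abstract}

\section{Introduction}\label{sec:intro}

An automated decision system that receives suspicious data can often refer
the case to a person, but it is of little use if it also refers ordinary
cases. Managoli, Sahasranand, and Prabhakaran~\cite{MSP} captured this
tension in a hypothesis test between $P_0$ and $P_1$. On clean samples, the
detector must name the true distribution. On samples that have passed through
an adversary, it need only avoid naming the wrong one. This gives two kinds
of error under each hypothesis, and the main results of~\cite{MSP}
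characterize the achievable quadruples of error exponents. The purpose of
this paper is to prove those results more simply.

Several lines of earlier work bear on the problem. The reject option was
studied by Chow~\cite{Chow}, testing under contamination by
Huber~\cite{Huber}, and the trade-off between exponents without an adversary
by Hoeffding~\cite{Hoeffding} and Blahut~\cite{Blahut}. Exponents against
distortion-limited attackers were obtained in~\cite{BT,TMB}, for detectors
that see only the type of the samples. Simulating a change of distribution
through a coupling is a standard device in robust statistics~\cite{DK}; it
was recently used in~\cite{VPJ} to compare sample complexities under adaptive
and oblivious contamination, up to a slack in the contamination level. The
closest work is~\cite{MSP} itself, which uses the method of types together
with the non-adversarial trade-off theorem. Two of its converses reduce to
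detectors that depend only on the type, and one of these constructs an attack
that steers the samples into a prescribed type class. Five continuity claims
then remove the slack parameters.

We treat the same three models: memoryless ingress, fixed weight uniform
ingress, and strong contamination. The simplification has three sources.
(i)~In the converses we aim the attack at a product distribution $p^n$ in
place of a type class. Any good detector, symmetric or not, has a forced
answer on $p^n$. The attack only has to imitate $p^n$ on an event whose
probability is not exponentially small, so no slack in its budget is needed.
(ii)~For achievability under memoryless ingress we apply data processing
directly to the empirical distribution. This gives the final exponent at
once, with no sum over the number of corruptions and no second variational
formula. (iii)~We take closures once, in the space of exponents, which makes
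all five continuity claims unnecessary.

The theorems, the detector, and the i.i.d.\ replacement attack are
from~\cite{MSP}. So, in essence, are the converse for the first model and the
achievability arguments for the other two. The change of measure is the
classical one for error exponents (see, e.g.,~\cite{Blahut,Marton,PW}). We
assume only textbook facts: data processing and convexity for divergence,
Hoeffding's inequality, Stirling's formula, and the central limit theorem.

\subsubsection*{Notation}
Logarithms are to base $2$. The set of distributions on a finite alphabet
$\cX$ is $\Delta$. We write $D$ for Kullback--Leibler divergence,
$\dTV(p,q)=\frac12\sum_x|p(x)-q(x)|$, and
$\BKL(P,r)=\{p\in\Delta:D(p\|P)\le r\}$. A sequence $x^n$ has type
(empirical distribution) $P_{x^n}$. A binary vector $z^n$ has weight
$\wt(z^n)$ and complement $\overline{z^n}$, and $x^n|_{z^n}$ is the
subsequence of $x^n$ at the positions where $z_i=1$. For
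$f:\cX^m\to[0,1]$, its mean under the product distribution $P^m$ is $P^m(f)$.
The exponent of a sequence $a_n\ge0$ is
\[
\ex(a_n)=\liminf_{n\to\infty}-\tfrac1n\log a_n .
\]

\section{Problem Statement}\label{sec:problem}

Fix distinct $P_0,P_1\in\Delta$ of full support and a contamination level
$\varepsilon\in(0,1)$.\footnote{For $\varepsilon=1$ the theorems are trivial.
The adversary can substitute samples from the other hypothesis, so no
positive quadruple is achievable, and all the minima below are $0$.}
Under hypothesis $j\in\{0,1\}$ the clean samples are $X^n\sim P_j^n$. An
adversary, if there is one, turns $X^n$ into $Y^n$ according to the rules of
the contamination model. A detector is a map $\phi_n:\cX^n\to\{0,1,\bot\}$,
where $\bot$ means abstention. Both parties may randomize; by averaging,
this does not help the adversary. The four errors are
\begin{align*}
E_{1\bot|0}(n)&=\PP_{X^n\sim P_0^n}[\phi_n(X^n)\ne0],\\
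E_{0\bot|1}(n)&=\PP_{X^n\sim P_1^n}[\phi_n(X^n)\ne1],\\
E^{\adv}_{1|0}(n)&=\sup\,\PP_{X^n\sim P_0^n}[\phi_n(Y^n)=1],\\
E^{\adv}_{0|1}(n)&=\sup\,\PP_{X^n\sim P_1^n}[\phi_n(Y^n)=0],
\end{align*}
with suprema over the permitted adversaries. A positive quadruple
$(\lambda_0,\lambda_1,\mu_0,\mu_1)$ is \emph{achievable} if, for some
sequence of detectors, these errors have exponents at least
$\lambda_0,\lambda_1,\mu_0,\mu_1$, respectively.\footnote{In~\cite{MSP} the
quadruple is written
$(\lambda_{1\bot|0},\lambda_{0\bot|1},\lambda^{\adv}_{1|0},\lambda^{\adv}_{0|1})$.
Its defining inequalities (1)--(4) are printed in the reverse direction; we
use the direction intended in its theorems and proofs.}
Let $\Lambda$ be the set of achievable quadruples. All closures are taken in
$\mathbb{R}^4_{>0}$.

For each model we will specify functions $F_0,F_1$ and show that $\Lambda$
is the closure of the set $\cR$ of positive quadruples satisfying
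\begin{gather}
\BKL(P_0,\lambda_0)\cap\BKL(P_1,\lambda_1)=\varnothing,\label{eq:disjoint}\\
\mu_0\le F_0(\lambda_1),\qquad \mu_1\le F_1(\lambda_0).\label{eq:advbounds}
\end{gather}
The rest of this section is the part of the proof that is common to all
models. It uses three standard facts, each proved in a few lines in the
Appendix.

\begin{clm}\label{clm:types}
If $S^m\sim Q^m$ on a finite alphabet $\cS$, then for all $r$,
\[
\PP\big[\,mD(P_{S^m}\|Q)\ge r\,\big]\le(m+1)^{|\cS|}\,2^{-r}.
\]
\end{clm}

\begin{clm}\label{clm:change}
Let $q,P\in\Delta$.

(a) For each $r>D(q\|P)$ there is a $c>0$ such that, for all $m$ and all
$f:\cX^m\to[0,1]$,
\[
q^m(f)\le 2^{mr}P^m(f)+2^{-cm}.
\]

(b) Let $m=m(n)$ satisfy $m/n\to\alpha>0$. If $f_n:\cX^m\to[0,1]$ and
$\liminf_n q^m(f_n)>0$, then $\ex(P^m(f_n))\le\alpha D(q\|P)$.
\end{clm}

\begin{clm}\label{clm:closed}
In every model, $\Lambda$ is closed.
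\end{clm}

\paragraph*{Achievability}
By Claim~\ref{clm:closed}, it is enough to achieve each quadruple in $\cR$.
Use the detector
\begin{equation}\label{eq:detector}
\phi_n(y^n)=
\begin{cases}
0,& P_{y^n}\in\BKL(P_0,\lambda_0),\\
1,& P_{y^n}\in\BKL(P_1,\lambda_1),\\
\bot,&\text{otherwise},
\end{cases}
\end{equation}
which is well defined by~\eqref{eq:disjoint}. By Claim~\ref{clm:types}, its
non-adversarial errors have exponents at least $\lambda_0$ and $\lambda_1$.
As the hypotheses play symmetric roles, only the following remains.

\smallskip
\noindent\textbf{(A)} \emph{The detector~\eqref{eq:detector} satisfies
$\ex(E^{\adv}_{1|0}(n))\ge F_0(\lambda_1)$.}
\smallskip

\paragraph*{Converse}
Say that a sequence of detectors gives $p\in\Delta$ the \emph{label} $j$ if
$\PP_{V^n\sim p^n}[\phi_n(V^n)\ne j]$ tends to $0$ exponentially fast. For
each model we will prove the following.

\smallskip
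\noindent\textbf{(C)} \emph{If a sequence of detectors gives every
$p\in\BKL(P_1,\lambda)$ the label $1$, then
$\ex(E^{\adv}_{1|0}(n))\le F_0(\lambda)$.}
\smallskip

To see that this suffices, let $(\phi_n)$ achieve
$(\lambda_0,\lambda_1,\mu_0,\mu_1)$ and let $\theta\in(0,1)$. For
$p\in\BKL(P_j,\theta\lambda_j)$, apply Claim~\ref{clm:change}(a) with
$\theta\lambda_j<r<\lambda_j$ and $f(x^n)=\PP[\phi_n(x^n)\ne j]$. It gives
\[
p^n(f)\le 2^{nr}\,2^{-n\lambda_j+o(n)}+2^{-cn},
\]
so $p$ has label $j$. No distribution has both labels, and hence
$\BKL(P_0,\theta\lambda_0)$ and $\BKL(P_1,\theta\lambda_1)$ are disjoint.
Together with (C) and its mirror image, this shows that
$(\theta\lambda_0,\theta\lambda_1,\mu_0,\mu_1)\in\cR$ for every
$\theta\in(0,1)$. Thus $(\lambda_0,\lambda_1,\mu_0,\mu_1)$ is in the closure
of $\cR$.

\section{Memoryless Ingress Contamination}\label{sec:ber}

In the first model, nature draws $Z^n\sim\mathrm{Ber}(\varepsilon)^n$
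independently of $X^n$. The adversary sees $(X^n,Z^n)$ and may output any
$Y^n$ with $Y_i=X_i$ wherever $Z_i=0$.

\begin{thm}[{\cite[Theorem 1]{MSP}}]\label{thm:ber}
Under memoryless ingress, $\Lambda$ is the closure of the set of positive
quadruples satisfying \eqref{eq:disjoint} and~\eqref{eq:advbounds}, where
\[
F_j(\lambda)=\min_{\substack{u\in\Delta\\ p\in\BKL(P_{1-j},\lambda)}}
D\big(p\,\|\,(1-\varepsilon)P_j+\varepsilon u\big).
\]
\end{thm}

\paragraph*{Converse}
Fix $u\in\Delta$ and $p\in\BKL(P_1,\lambda)$. An adversary who draws the
replacements i.i.d.\ from $u$ produces $Y^n\sim M^n$, where
$M=(1-\varepsilon)P_0+\varepsilon u$. With $f_n(y^n)=\PP[\phi_n(y^n)=1]$, we
therefore have $E^{\adv}_{1|0}(n)\ge M^n(f_n)$. Since $p$ has label $1$,
$p^n(f_n)\to1$, and Claim~\ref{clm:change}(b) gives
$\ex(E^{\adv}_{1|0}(n))\le D(p\|M)$. This proves~(C).

\paragraph*{Achievability}
The pairs $S_i=(X_i,Z_i)$ are i.i.d.\ with distribution
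$Q=P_0\times\mathrm{Ber}(\varepsilon)$. Fix any realization of $(S^n,Y^n)$,
and let $u$ be the type of $Y^n|_{Z^n}$ (arbitrary if $\wt(Z^n)=0$).
Consider the channel that outputs $x$ on input $(x,0)$ and a sample from $u$
on input $(x,1)$. It maps the distribution $P_{S^n}$ to $P_{Y^n}$, and it
maps $Q$ to $(1-\varepsilon)P_0+\varepsilon u$. By data processing,
\begin{equation}\label{eq:dpi}
D(P_{S^n}\|Q)\ge D\big(P_{Y^n}\,\|\,(1-\varepsilon)P_0+\varepsilon u\big).
\end{equation}
If the detector outputs $1$, then $P_{Y^n}\in\BKL(P_1,\lambda_1)$, so the
right side is at least $F_0(\lambda_1)$. The adversary has no influence on
the left side. Claim~\ref{clm:types} therefore gives
\[
E^{\adv}_{1|0}(n)\le(n+1)^{2|\cX|}\,2^{-nF_0(\lambda_1)},
\]
which proves~(A).\hfill$\square$

\begin{rem}
Data processing also appears in~\cite[Claim 2]{MSP}, where it compares two
variational formulas after the error probability has been estimated. Using
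it beforehand, as in~\eqref{eq:dpi}, reduces that estimate to
Claim~\ref{clm:types}, and only one formula arises.
\end{rem}

\section{Fixed Weight Uniform Ingress Contamination}\label{sec:unif}

The second model differs from the first only in the distribution of $Z^n$,
which is now uniform over the binary vectors of weight
$k=\lceil n\varepsilon\rceil$. Put $m=n-k$, and take $n$ large enough that
$m\ge1$. Under hypothesis $0$, the protected samples
$X^n|_{\overline{Z^n}}$ have distribution $P_0^m$ and are independent of
$Z^n$.

\begin{thm}[{\cite[Theorem 2]{MSP}}]\label{thm:unif}
Under fixed weight uniform ingress, $\Lambda$ is the closure of the set of
positive quadruples satisfying \eqref{eq:disjoint} and~\eqref{eq:advbounds},
where
\[
F_j(\lambda)=\min_{\substack{q,u\in\Delta:\\
D((1-\varepsilon)q+\varepsilon u\|P_{1-j})\le\lambda}}
(1-\varepsilon)D(q\|P_j).
\]
\end{thm}

\paragraph*{Achievability}
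Let $t$ be the type of the protected samples and $u$ the type of the
replacements, so that $nP_{Y^n}=mt+ku$. To account for rounding, set
\[
\gamma=k-n\varepsilon\in[0,1),\qquad q=\frac{mt+\gamma u}{m+\gamma}.
\]
Since $m+\gamma=n(1-\varepsilon)$, we have
$P_{Y^n}=(1-\varepsilon)q+\varepsilon u$. If the detector outputs $1$, then
$(q,u)$ is feasible for $F_0(\lambda_1)$, and convexity gives
\[
nF_0(\lambda_1)\le(m+\gamma)D(q\|P_0)\le mD(t\|P_0)+L,
\]
where $L=\max_x\log(1/P_0(x))\ge\gamma D(u\|P_0)$. Applying
Claim~\ref{clm:types} to the protected samples, we obtain
\[
E^{\adv}_{1|0}(n)\le(n+1)^{|\cX|}\,2^{L-nF_0(\lambda_1)},
\]
which proves~(A).

\paragraph*{Converse}
Fix $(q,u)$ feasible for $F_0(\lambda)$, so that
$p=(1-\varepsilon)q+\varepsilon u$ has label $1$. Let the adversary draw the
replacements i.i.d.\ from $u$, and let $f_n(w^m)$ be the probability that the
detector outputs $1$ given that the protected samples are $w^m$. Then
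$E^{\adv}_{1|0}(n)\ge P_0^m(f_n)$.

To estimate $q^m(f_n)$, generate $V^n\sim p^n$ as follows. Toss coins
$C^n\sim\mathrm{Ber}(\varepsilon)^n$, and independently draw each $V_i$ from
$u$ if $C_i=1$ and from $q$ if $C_i=0$. Given $\wt(C^n)=k$, the vector $C^n$
is distributed as $Z^n$. Under this conditioning, $V^n$ is thus distributed
as the output of the attack on protected samples drawn from $q^m$. Hence
\begin{align*}
1-q^m(f_n)&=\PP[\phi_n(V^n)\ne1\mid\wt(C^n)=k]\\
&\le\frac{\PP[\phi_n(V^n)\ne1]}{\PP[\wt(C^n)=k]}.
\end{align*}
The numerator is exponentially small because $p$ has label~$1$. The
denominator is of order $n^{-1/2}$ by Stirling's formula, because
$|k-n\varepsilon|<1$. So $q^m(f_n)\to1$, and Claim~\ref{clm:change}(b) gives
$\ex(E^{\adv}_{1|0}(n))\le(1-\varepsilon)D(q\|P_0)$. This
proves~(C).\hfill$\square$

\begin{rem}
In both ingress converses, the list of replacements can be drawn before
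$(X^n,Z^n)$ and then fixed at its most damaging value. As in~\cite{MSP},
Theorems~\ref{thm:ber} and~\ref{thm:unif} therefore hold for oblivious
adversaries, for omniscient ones, and for every class in between.
\end{rem}

\section{Strong Contamination}\label{sec:sc}

In the last model the adversary also picks the positions. Having seen $X^n$,
it may output any $Y^n$ within Hamming distance $n\varepsilon$ of $X^n$.

\begin{thm}[{\cite[Theorem 3]{MSP}}]\label{thm:sc}
Under strong contamination, $\Lambda$ is the closure of the set of positive
quadruples satisfying \eqref{eq:disjoint} and~\eqref{eq:advbounds}, where
\[
F_j(\lambda)=\min_{\substack{p,q\in\Delta:\ \dTV(p,q)\le\varepsilon,\\
D(p\|P_{1-j})\le\lambda}}D(q\|P_j).
\]
\end{thm}

\paragraph*{Achievability}
Changing one sample moves the type by at most $1/n$ in total variation, so
$\dTV(P_{Y^n},P_{X^n})\le\varepsilon$. If the detector outputs $1$, then
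$(p,q)=(P_{Y^n},P_{X^n})$ is feasible for $F_0(\lambda_1)$, and so
$D(P_{X^n}\|P_0)\ge F_0(\lambda_1)$. Now (A) follows from
Claim~\ref{clm:types}.

\paragraph*{Converse}
Fix $(p,q)$ feasible for $F_0(\lambda)$, so that $p$ has label $1$. Let $W$
be the channel of the maximal coupling of $q$ and $p$. It keeps its input $x$
with probability $\min\{1,p(x)/q(x)\}$ (read as $1$ if $q(x)=0$), and
otherwise outputs a sample from the distribution proportional to $(p-q)_+$.
When the input has distribution $q$, the output has distribution
$\min\{p,q\}+(p-q)_+=p$ and differs from the input with probability
$\dTV(p,q)\le\varepsilon$.

The adversary passes the samples independently through $W$ to get $V^n$. It
outputs $V^n$ if at most $n\varepsilon$ samples have changed, and outputs
$X^n$ otherwise. Let $f_n(x^n)$ be the probability that the detector then
outputs $1$, given $X^n=x^n$. We have $E^{\adv}_{1|0}(n)\ge P_0^n(f_n)$.

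Now run the same attack on $X^n\sim q^n$. Then $V^n\sim p^n$, and the number
of changes is binomial with success probability at most $\varepsilon$. Hence
\[
q^n(f_n)\ge\PP[\mathrm{Bin}(n,\varepsilon)\le n\varepsilon]
-\PP[\phi_n(V^n)\ne1].
\]
The first term tends to $1/2$ by the central limit theorem, and the second
tends to $0$ because $p$ has label $1$. Claim~\ref{clm:change}(b) gives
$\ex(E^{\adv}_{1|0}(n))\le D(q\|P_0)$, which proves~(C).\hfill$\square$

\begin{rem}
When $\dTV(p,q)=\varepsilon$, this attack is abandoned about half the time
under $q^n$. A factor of $1/2$ does not affect an exponent. This is why we
can work at the exact contamination level and need no continuity of $F_0$ in
$\varepsilon$.
\end{rem}

\appendices
\section{Proofs of Claims~\ref{clm:types}--\ref{clm:closed}}

\begin{proof}[Proof of Claim~\ref{clm:types}]
A sequence $s^m$ of type $t$ satisfies $Q^m(s^m)=2^{-mD(t\|Q)}\,t^m(s^m)$.
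Summing over these sequences gives $\PP[P_{S^m}=t]\le2^{-mD(t\|Q)}$. There
are at most $(m+1)^{|\cS|}$ types.
\end{proof}

\begin{proof}[Proof of Claim~\ref{clm:change}]
(a) The sequences with $q^m(x^m)\le2^{mr}P^m(x^m)$ contribute at most
$2^{mr}P^m(f)$ to $q^m(f)$. The others contribute at most
\[
\PP_{X^m\sim q^m}\Big[\sum_{i=1}^m\log\frac{q(X_i)}{P(X_i)}>mr\Big].
\]
The summands are i.i.d.\ and bounded, with mean $D(q\|P)<r$. By Hoeffding's
inequality, this probability is at most $2^{-cm}$ for some $c>0$.

(b) We may assume $D(q\|P)<\infty$. For each $r>D(q\|P)$, part (a) gives
$P^m(f_n)\ge2^{-mr}\big(q^m(f_n)-2^{-cm}\big)$. The last factor exceeds a
positive constant for large $n$, so $\ex(P^m(f_n))\le\alpha r$.
\end{proof}

\begin{proof}[Proof of Claim~\ref{clm:closed}]
Let $a^{(1)},a^{(2)},\ldots\in\Lambda$ converge to a positive quadruple $a$.
Choose $N_1<N_2<\cdots$ so that, for $n\ge N_\ell$ and $i=1,\ldots,4$, the
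$i$th error of the detectors achieving $a^{(\ell)}$ is at most
$2^{-n(a^{(\ell)}_i-1/\ell)}$. Using those detectors for
$N_\ell\le n<N_{\ell+1}$ achieves $a$.
\end{proof}

\end{document}
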